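\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof for Regularized Non-monotone\\ Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of $g-\ell$, where $g$ is a non-negative submodular function on $n$ elements and $\ell$ is a non-negative modular cost. \citet{lyg} showed how to find, in any down-monotone solvable polytope, a fractional solution of value at least $e^{-1}g(\OPT)-\ell(\OPT)-5\epsilon M$ with high probability, where $M$ bounds the marginal values of $g$. Rounding carries this guarantee over to matroids. We prove their theorem from two short lemmas, with a factor $n$ fewer value queries. The algorithm takes its steps in logarithmic coordinates, so a continuous-time calculation applies exactly to the run it performs. The proof needs no discrete potential, no Taylor estimate and no Lov\'asz extension. The same calculation also yields an algorithm with $O(\frac{n^3}{\epsilon^2}\ln\frac2\epsilon)$ value queries, in place of the original $O(\frac{n^5}{\epsilon^3}\ln\frac{n^3}{\epsilon^2})$.
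\end{abstract}

\section{Introduction}
Submodular functions express diminishing returns. They describe cuts, coverage and information, and many selection problems amount to maximizing such a function over a family of feasible sets. When the selected elements must also be paid for, the problem becomes
\begin{equation}\label{eq:discrete}
\begin{aligned}
\max\quad & g(A)-\ell(A)\\
\text{s.t.}\quad & A\in\Ic\subseteq 2^\Omega ,
\end{aligned}
\end{equation}
with a submodular revenue $g\colon2^\Omega\to\R_+$ and a modular cost $\ell\colon2^\Omega\to\R_+$. This objective can be negative, and the usual goal is a solution of value at least $\alpha\, g(\OPT)-\ell(\OPT)$ for a constant $\alpha$. For a matroid it is enough to reach this value in the relaxation
\begin{equation}\label{eq:relaxed}
\begin{aligned}
\max\quad & G(y)-L(y)\\
\text{s.t.}\quad & y\in\Pc\subseteq[0,1]^\Omega ,
\end{aligned}
\end{equation}
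in which $G$ and $L$ are the multilinear extensions of $g$ and $\ell$. The main theorem of \citet{lyg} attains $\alpha=e^{-1}$ in \eqref{eq:relaxed}, up to a small additive error, without assuming that $g$ is monotone. Our purpose is to simplify its proof.

\subsection{Related works}
\citet{ccpv} obtained the ratio $1-e^{-1}$ for monotone $g$ and $\ell=0$ by the continuous greedy algorithm and pipage rounding. \citet{fns} slowed down each coordinate $y_u$ by the factor $1-y_u$. Their \emph{measured continuous greedy} gives $e^{-1}$ for non-monotone $g$.

\citet{svw} handled a modular term by guessing $\ell(\OPT)$, and \citet{cm} extended this approach to non-monotone functions. For monotone $g$, \citet{feldman} replaced the guess by a \emph{distorted objective}, which gives $g$ the weight $e^{t-1}$ at time $t$. \citet{lyg} combined the distortion with the measured update. \citet{qi} later extended their analysis to modular terms of either sign, and reached $\alpha=0.385$ by combining guessing with a more involved algorithm. Algorithms of this kind have a well-known short analysis in idealized continuous time. The formal proofs of \citet{fns}, \citet{feldman} and \citet{lyg} work with a discretized process and bound the error of each step.

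More recent work treats the case $\ell=0$ by other means. \citet{bf} proved general lower bounds on submodular functions along exponential trajectories. Using a special case, \citet{ylu} compared $G(\ind-e^{-x})$ with $e^{-1}g(\OPT)$ up to a linear term, and so reduced the problem to online linear optimization. Their inequality is the closest predecessor of our Lemma~\ref{lem:path}: for multilinear extensions, it is the case of a straight path. Comparisons of this type now reach $4/9$ \citep{al} and $2\sqrt3-3$ \citep{ad}, and \citet{cglsz} characterize the optimal ratio. Such comparisons can absorb a modular term. To obtain a high-probability statement from them, one still has to run an online learner over $\Pc$ and select a good iterate. Finally, the Poisson processes of \citet{gkss} and \citet{koss} avoid both discretization and rounding. They rely on matroid exchanges, which a general polytope does not offer.

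\subsection{Our contributions}
Throughout, $g$ is non-negative and submodular, $\ell$ is non-negative, normalized and modular, $n=|\Omega|$, $\epsilon\in(0,1)$, and
\[
M=\max\Bigl\{\max_{u\in\Omega}g(u|\varnothing),\ -\min_{u\in\Omega}g(u|\Omega-u)\Bigr\}.
\]
\begin{itemize}
\item We give a short proof of the following two statements. They are Theorems 1 and 2 of \citet{lyg}, except that the query bound there is $O(\frac{n^5}{\epsilon^3}\ln\frac{n^3}{\epsilon^2})$.

\begin{theorem}\label{thm:main}
Let $\Pc\subseteq[0,1]^\Omega$ be a down-monotone solvable polytope, and let $\OPT$ maximize $g(A)-\ell(A)$ subject to $\ind_A\in\Pc$. Using $O(\frac{n^4}{\epsilon^3}\ln\frac{2n}{\epsilon})$ value queries, one can find $y\in\Pc$ such that, with probability at least $1-\epsilon$,
\[
G(y)-L(y)\ \ge\ e^{-1}g(\OPT)-\ell(\OPT)-5\epsilon M .
\]
\end{theorem}

\begin{theorem}\label{thm:matroid}
Let $(\Omega,\Ic)$ be a matroid and let $\OPT$ be optimal for \eqref{eq:discrete}. In polynomial time one can compute a fractional solution $y$ and round it to a random set $S\in\Ic$ such that, with probability at least $1-\epsilon$ over $y$,
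\[
\E[g(S)-\ell(S)\mid y]\ \ge\ e^{-1}g(\OPT)-\ell(\OPT)-5\epsilon M .
\]
\end{theorem}

We keep the measured update and the distortion, which belong to the authors named above. Three changes reduce the seven lemmas of the original proof to two.

First, we take steps in $x=-\ln(\ind-y)$. A step in a fixed direction is then an exact solution of the measured differential equation. This removes the discrete potential, the bounds on its increments, and the Taylor and Hessian estimates behind them.

Second, we handle non-monotonicity by applying once more the inequality \eqref{eq:sub} that the greedy analysis already uses. This removes the induction on the coordinates of $y$, the Lov\'asz extension, and the quoted lemma comparing that extension with $G$.

Third, the only remaining error is that the algorithm's weights are sampled and slightly out of date. Each true weight is a product of two bounded monotone functions of time, so $O(n/\epsilon)$ rounds suffice where the original uses order $n^2/\epsilon$.

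\item Our main lemma holds for every choice of directions, greedy or not. As a supplement, we use this freedom to draw only one random set per round. This result is not needed for the two theorems above.

\begin{theorem}\label{thm:fast}
In exact real arithmetic, the guarantee of Theorem~\ref{thm:main} can be achieved with $O(\frac{n^3}{\epsilon^2}\ln\frac2\epsilon)$ value queries and $O(\frac{n^2}{\epsilon^2}\ln\frac2\epsilon)$ linear optimizations over $\Pc$.
\end{theorem}
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:matroid}, Section~\ref{sec:fast} proves Theorem~\ref{thm:fast}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set Functions}
For $h\colon2^\Omega\to\R$ put $h(u|A)=h(A\cup\{u\})-h(A)$, which is zero when $u\in A$. We write $A-u$ for $A\setminus\{u\}$. Submodularity of $g$ means that $g(u|A)\ge g(u|B)$ whenever $A\subseteq B$ and $u\notin B$. Adding the elements of an arbitrary set $B$ to $A$ one at a time gives
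\begin{equation}\label{eq:sub}
g(A)+\sum_{u\in B}g(u|A)\ \ge\ g(A\cup B).
\end{equation}
Submodularity also gives $|g(u|A)|\le M$ for all $u$ and $A$. We assume $M>0$, since otherwise $g$ is constant and $\varnothing$ is optimal. We view $\ell$ as a vector in $\R_+^\Omega$, so that $\ell(A)=\ip{\ell}{\ind_A}$.

\subsection{Multilinear Extension}
For $y\in[0,1]^\Omega$, the random set $R_y$ includes each $u$ independently with probability $y_u$. The multilinear extension of $h$ is the polynomial $H(y)=\E\,h(R_y)$. In particular, $L(y)=\ip{\ell}{y}$. Since $H$ is affine in each coordinate, $\partial_uH(y)=\E\,h(u|R_y-u)$. For $y\le y'$ we can couple $R_y\subseteq R_{y'}$, so $\partial_uG$ is non-increasing in $y$, with values in $[-M,M]$.

Functions of vectors are taken coordinatewise. Under the substitution $y=\ind-e^{-x}$, $x\in\R_+^\Omega$, we have $e^{-x_u}=\Pr[u\notin R_y]$, and the chain rule gives
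\begin{equation}\label{eq:derivative}
\frac{\partial}{\partial x_u}\,H(\ind-e^{-x})\ =\ e^{-x_u}\,\partial_uH(y)\ =\ \E\,h(u|R_y).
\end{equation}

\subsection{Polytopes}
A non-empty polytope $\Pc\subseteq[0,1]^\Omega$ is \emph{down-monotone} if it contains every non-negative vector lying below one of its points. It is \emph{solvable} if an oracle maximizes linear functions over it. The polytope $\operatorname{conv}\{\ind_A:A\in\Ic\}$ of a matroid has both properties, the oracle being the greedy algorithm.

\section{Polytope and Matroid Constraints}\label{sec:main}
We solve the relaxation \eqref{eq:relaxed} with Algorithm~\ref{alg:greedy}. It has $m$ rounds, and round $i$ starts at time $t_i=i/m$.

\begin{algorithm}[htbp]
\caption{Distorted greedy in logarithmic coordinates}\label{alg:greedy}
\KwIn{$g$, $\ell$, $\Pc$ and $\epsilon\in(0,1)$}
$m\leftarrow\lceil n/\epsilon\rceil$,\quad $r\leftarrow\lceil 2n^2\epsilon^{-2}\ln(2nm/\epsilon)\rceil$,\quad $x(0)\leftarrow0$\;
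\For{$i=0$ \KwTo $m-1$}{
Draw independent copies $A_1,\dots,A_r$ of $R_y$, where $y=\ind-e^{-x(t_i)}$\;
$\hat c_{i,u}\leftarrow e^{t_i-1}\cdot\frac1r\sum_{j=1}^r g(u|A_j)$ for every $u\in\Omega$\;
Choose $z_i\in\Pc$ maximizing $\ip{\hat c_i-\ell}{z_i}$\;
$x(t_{i+1})\leftarrow x(t_i)+z_i/m$\;
}
\Return $\ind-e^{-x(1)}$\;
\end{algorithm}

For the analysis, join the iterates by straight segments. For $t\in[t_i,t_{i+1}]$ set
\begin{equation}\label{eq:path}
x(t)=x(t_i)+(t-t_i)z_i,\qquad y(t)=\ind-e^{-x(t)},\qquad c_u(t)=e^{t-1}\,\E\,g(u|R_{y(t)}).
\end{equation}
Expectations involving $R_{y(t)}$ are taken with the path held fixed. Thus $\hat c_i$ is an estimate of $c(t_i)$.

\subsection{Feasibility of the Output}
The point $x(1)$ is the average of the $z_i$, so it lies in $\Pc$. Since $0\le y(1)\le x(1)$ and $\ell\ge0$,
\begin{equation}\label{eq:feasible}
y(1)\in\Pc\qquad\text{and}\qquad L(y(1))\le\ip{\ell}{x(1)}.
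\end{equation}

\subsection{Quality of the Estimates}
On average, $\hat c_i$ stays close to $c(t)$ for the whole of round $i$.

\begin{lemma}\label{lem:estimate}
With probability at least $1-\epsilon$,
\[
\sum_{i=0}^{m-1}\int_{t_i}^{t_{i+1}}\|c(t)-\hat c_i\|_1\,dt\ \le\ 4\epsilon M .
\]
\end{lemma}

\begin{proof}
By the inequality of \citet{hoeffding}, an average of $r$ independent variables in $[-M,M]$ differs from its mean by more than $a$ with probability at most $2e^{-ra^2/(2M^2)}$. Given the earlier rounds, $|\hat c_{i,u}-c_u(t_i)|$ therefore exceeds $\epsilon M/n$ with probability at most $\epsilon/(nm)$. By a union bound, with probability at least $1-\epsilon$ we have $\|\hat c_i-c(t_i)\|_1\le\epsilon M$ for all $i$.

By \eqref{eq:derivative},
\[
c_u(t)=e^{t-1-x_u(t)}\cdot\partial_uG(y(t)).
\]
Since $0\le x_u'\le1$, the first factor is non-decreasing with values in $[0,1]$, and the second is non-increasing with values in $[-M,M]$. So $c_u$ has total variation at most $3M$ on $[0,1]$. During round $i$, which has length $1/m$, the difference $|c_u(t)-c_u(t_i)|$ is at most the variation of $c_u$ in that round. Hence
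\[
\sum_{i=0}^{m-1}\int_{t_i}^{t_{i+1}}\|c(t)-c(t_i)\|_1\,dt\ \le\ \frac{3nM}{m}\ \le\ 3\epsilon M ,
\]
and the triangle inequality finishes the proof.
\end{proof}

\subsection{A Path Lemma}
The next lemma has no error term and does not depend on how the directions were chosen. Its integrating factor $e^{t-1}$ is the one used by \citet{feldman} and \citet{ylu}. The intermediate bound $\psi(t)\ge e^{-t}g(O)$ is due to \citet{fns}; see \citet{bian} and \citet{bf} for derivations from concavity.

\begin{lemma}\label{lem:path}
Let $z_0,\dots,z_{m-1}\in[0,1]^\Omega$ be arbitrary, and define $x,y,c$ by $x(0)=0$ and \eqref{eq:path}. For every $O\subseteq\Omega$,
\[
G(y(1))\ \ge\ e^{-1}g(O)+\int_0^1\ip{c(t)}{x'(t)-\ind_O}\,dt .
\]
\end{lemma}

\begin{proof}
Write $R=R_{y(t)}$, $\varphi(t)=\E\,g(R)$ and $\psi(t)=\E\,g(R\cup O)$. Both functions are continuous, and smooth between consecutive $t_i$. There, \eqref{eq:derivative} for $h=g$ and for $h=g(\,\cdot\cup O)$ gives
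\[
\varphi'=\sum_{u}x_u'\,\E\,g(u|R),\qquad \psi'=\sum_{u}x_u'\,\E\,g(u|R\cup O).
\]
Apply \eqref{eq:sub} to $A=R\cup O$ and an independent random set $B=R_{x'(t)}$. Taking expectations gives $\psi+\psi'\ge\E\,g(A\cup B)\ge0$. So $e^t\psi(t)$ is non-decreasing, and $e^t\psi(t)\ge\psi(0)=g(O)$.

Apply \eqref{eq:sub} again, to $A=R$ and $B=O$. Taking expectations and multiplying by $e^{t-1}$ gives
\[
e^{t-1}\varphi+\ip{c}{\ind_O}\ \ge\ e^{t-1}\psi\ \ge\ e^{-1}g(O).
\]
Therefore
\[
(e^{t-1}\varphi)'\ =\ e^{t-1}\varphi+\ip{c}{x'}\ \ge\ e^{-1}g(O)+\ip{c}{x'-\ind_O}.
\]
Integrate over $[0,1]$, using $\varphi(0)\ge0$ and $\varphi(1)=G(y(1))$.
\end{proof}

\subsection{Performance Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $O=\OPT$. The choice of $z_i$ gives $\ip{\hat c_i-\ell}{z_i-\ind_O}\ge0$. Since $\|z_i-\ind_O\|_\infty\le1$, throughout round $i$ we have
\[
\ip{c(t)}{z_i-\ind_O}\ \ge\ \ip{\ell}{z_i-\ind_O}-\|c(t)-\hat c_i\|_1 .
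\]
Insert this into Lemma~\ref{lem:path}. By Lemma~\ref{lem:estimate}, with probability at least $1-\epsilon$,
\[
G(y(1))\ \ge\ e^{-1}g(O)+\ip{\ell}{x(1)}-\ell(O)-4\epsilon M .
\]
Together with \eqref{eq:feasible}, this is the required guarantee. Each sampled set costs $n+1$ value queries, so the total is $(n+1)rm=O(\frac{n^4}{\epsilon^3}\ln\frac{2n}{\epsilon})$.
\end{proof}

\begin{remark}
The unused $\epsilon M$ pays for finite precision. Store $x(t_i)$ exactly, and round each $y_u(t_i)$ and $e^{t_i-1}$ down to a non-negative dyadic number within $\gamma=\epsilon/(4n^2)$. Under the natural coupling, a sampled set changes with probability at most $n\gamma$. The mean of $\hat c_{i,u}$ thus moves by at most $(2n+1)\gamma M$, which adds at most $n(2n+1)\gamma M$ in Lemma~\ref{lem:estimate}. The rounded output is still feasible, costs no more, and loses at most $n\gamma M$ in $G$. The total extra loss is at most $4n^2\gamma M=\epsilon M$.
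\end{remark}

\subsection{Rounding}
As in the original proof, we quote pipage rounding \citep{ccpv,vondrak}. Given a point $y$ of a matroid polytope and a non-negative submodular function $h$ with multilinear extension $H$, it returns in polynomial time a random independent set $S$ with $\E\,h(S)\ge H(y)$.

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
On the matroid polytope, Algorithm~\ref{alg:greedy} runs in time polynomial in $n$ and $1/\epsilon$. Round its output $y$ using the non-negative submodular function $h=g-\ell+\ell(\Omega)$. Then $\E[g(S)-\ell(S)\mid y]\ge G(y)-L(y)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{One Sample per Round}\label{sec:fast}
Lemma~\ref{lem:path} only asks the directions to compete with the fixed vector $\ind_O$ on average over time. Online gradient ascent \citep{zinkevich} achieves this without accurate estimates. We sample at a random time, as \citet{ylu} do. To avoid projecting onto $\Pc$, we let $z_i$ range over the cube and tie it to a point $v_i\in\Pc$ through a price vector $p_i$, in the manner of \citet{an}.

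The number $M$ can be computed with $2n+2$ queries, so we scale $g$ and $\ell$ to make $M=1$. In Algorithm~\ref{alg:fast}, $\Pi$ is the Euclidean projection onto the box $K=[0,1]^\Omega\times[-1,1]^\Omega$, which clips each coordinate. The path is again given by $t_i=i/m$ and \eqref{eq:path}.

\begin{algorithm}[htbp]
\caption{Distorted ascent with one sample per round}\label{alg:fast}
\KwIn{$g$, $\ell$, $\Pc$ and $\epsilon\in(0,1)$}
$m\leftarrow\lceil8n^2\epsilon^{-2}\ln(2/\epsilon)\rceil$,\quad $x(0)\leftarrow0$,\quad $(z_0,p_0)\leftarrow(0,0)$\;
\For{$i=0$ \KwTo $m-1$}{
Extend $x$ to $[t_i,t_{i+1}]$ with velocity $z_i$\;
Draw $\tau$ uniformly from $[t_i,t_{i+1}]$, and then one copy $A$ of $R_{y(\tau)}$\;
$\hat c_{i,u}\leftarrow e^{\tau-1}g(u|A)$ for every $u\in\Omega$\;
Choose $v_i\in\Pc$ maximizing $\ip{p_i-\ell}{v_i}$\;
$d_i\leftarrow(\hat c_i-p_i,\ z_i-v_i)$,\quad $(z_{i+1},p_{i+1})\leftarrow\Pi\bigl((z_i,p_i)+d_i/\sqrt m\bigr)$\;
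}
\Return $\ind-e^{-\bar v}$, where $\bar v=\frac1m\sum_i v_i$\;
\end{algorithm}

\begin{lemma}\label{lem:regret}
If $\ind_O\in\Pc$, then every run of Algorithm~\ref{alg:fast} satisfies
\[
\frac1m\sum_{i=0}^{m-1}\ip{\hat c_i}{z_i-\ind_O}\ \ge\ \ip{\ell}{\bar v}-\ell(O)+\|x(1)-\bar v\|_1-2\epsilon .
\]
\end{lemma}

\begin{proof}
Let $s$ be the vector of signs of $x(1)-\bar v$. Put $w_i=(z_i,p_i)$ and $w=(\ind_O,s)\in K$. Clipping does not increase the distance to $w$, and $\|d_i\|_2^2\le5n$. Hence
\[
\|w_{i+1}-w\|_2^2\ \le\ \|w_i-w\|_2^2-\frac2{\sqrt m}\ip{d_i}{w-w_i}+\frac{5n}m .
\]
Summing over $i$ and using $\|w_0-w\|_2^2\le2n$ gives $\frac1m\sum_i\ip{d_i}{w-w_i}\le\frac{7n}{2\sqrt m}\le2\epsilon$. On the other hand,
\[
\ip{d_i}{w-w_i}=\ip{\hat c_i}{\ind_O-z_i}+\ip{p_i}{v_i-\ind_O}+\ip{s}{z_i-v_i}.
\]
The middle term is at least $\ip{\ell}{v_i-\ind_O}$ by the choice of $v_i$, and the last term averages to $\|x(1)-\bar v\|_1$. Averaging over $i$ proves the lemma.
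\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $O=\OPT$. The earlier rounds determine $z_i$ and the path on $[t_i,t_{i+1}]$. Therefore
\[
D_i=\ip{\hat c_i}{z_i-\ind_O}-m\int_{t_i}^{t_{i+1}}\ip{c(t)}{z_i-\ind_O}\,dt
\]
are martingale differences, with $|D_i|\le2n$. By the inequality of \citet{azuma}, a sum of $m$ martingale differences bounded by $b$ exceeds $a>0$ with probability at most $e^{-a^2/(2mb^2)}$. So $\frac1m\sum_iD_i\le\epsilon$ with probability at least $1-\epsilon$. In that case, Lemmas~\ref{lem:path} and~\ref{lem:regret} give
\[
G(\ind-e^{-x(1)})-\|x(1)-\bar v\|_1\ \ge\ e^{-1}g(O)+\ip{\ell}{\bar v}-\ell(O)-3\epsilon .
\]
By \eqref{eq:derivative}, the partial derivatives of $x\mapsto G(\ind-e^{-x})$ lie in $[-1,1]$, so the left-hand side is at most $G(\ind-e^{-\bar v})$. Since $0\le\ind-e^{-\bar v}\le\bar v\in\Pc$, the output is feasible and costs at most $\ip{\ell}{\bar v}$. This proves the guarantee. Each round uses $n+1$ value queries and one linear optimization.
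\end{proof}

\section{Conclusion}\label{sec:conclusion}
The guarantee of \citet{lyg} follows from one inequality that holds along every path with velocity in the unit cube, and that inequality comes from two applications of \eqref{eq:sub}. The cost and the constraint enter only through the choice of the path. Choosing it greedily gives a short proof of the original theorem, and choosing it by online gradient ascent lowers the number of value queries further.

\end{document}
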